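\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\lar}{\leftarrow}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\poslit}{\mathit{poslit}}
\newcommand{\spos}{\mathit{spos}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\bf A Short Proof of the Erdem--Lifschitz Theorem\\
on Tight Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the extension of Fages' theorem to nondisjunctive logic
programs whose rules have nested expressions as bodies.  Erdem and Lifschitz
proved that when such a program is tight on a consistent set of literals, that
set is an answer set exactly if it is closed under the program and supported
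by it.  We give a short, self-contained proof of their theorem, with infinite
programs, classical negation and constraints all allowed.  It has one lemma in
place of the original six, and both directions follow from the same two
observations.  The argument applies also to nondisjunctive rules with
arbitrary propositional bodies under the semantics of Ferraris.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns a theorem that tells us when the answer sets of a logic
program \citep{gel88} can be read off its completion \citep{cla78}.
\citet{fag94} proved that this is possible for the programs now called tight.
\citet[Theorem~1]{erd03} extended his result to nondisjunctive programs with
nested expressions, and they required tightness only on the set of literals
under consideration.  Since their programs may be infinite and may contain
classical negation, the models of the completion are replaced in their theorem
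by the consistent sets that are closed under the program and supported by it.

Take, for instance, the program
\begin{equation}\label{ex}
\begin{array}{l}
p \lar \no\no p\\
q \lar p;\,r\\
r \lar q,\ \no p.
\end{array}
\end{equation}
Its closed and supported sets are $\emptyset$, $\{p,q\}$ and $\{q,r\}$.  The
program is tight on the first two, and the theorem tells us that they are
answer sets.  It is not tight on the third, in which $q$ and~$r$ merely
support each other.

We give a simpler proof of this theorem.  There are four things to be
checked: an answer set~$X$ is closed; it is supported; a closed and supported
set~$X$ is closed under the reduct; and, given tightness, it is minimal among
the sets closed under the reduct.  The simplification comes from noticing
that these tasks fall into two pairs.  Let $T$ be the set of heads of the
rules whose bodies are satisfied by~$X$.  One observation about~$T$ settles
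the first task and the fourth, and another settles the second and the third.
The two observations, in turn, are the two halves of one symmetric lemma.

The earlier proofs that we have examined are less direct.  \citet{erd03}
prove each direction first for programs without negation as failure, and then
transfer closure, supportedness and tightness between a program and its
reduct.  This takes six lemmas, with three structural inductions among them.
The same two stages are found, for rules without nesting, in \citep{bab00},
where the proof is credited to \citet{lif99t}.  More recent versions of the
theorem are based on the semantics of \citet{fer05} or on its extensions.
\citet[Theorem~1]{fan23} and \citet[Lemma~5]{fan24} reach theirs through an
intermediate concept, pointwise stability.  Another version is due to
\citet[Lemma~2]{lif13}.\footnote{Its proof is in an electronic appendix that
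we have not been able to consult.  Lemma~F from that appendix, mentioned
below, is known to us from its restatement in \citep[Lemma~1]{fan23}.}  To
derive the Erdem--Lifschitz theorem from that version, one needs in addition
to relate two definitions of the reduct and to eliminate classical negation
and constraints.  The proof below uses no preliminary special case,
intermediate semantics or translation.

The contribution of this note is the organization of the proof; its
ingredients have a history.  The descent from a literal to one of its parents
is taken from the proofs just cited.  The set $T$ is the value of the
immediate consequence operator \citep{van76,apt88}, and our proof of
supportedness imitates a step in the proof of the fixpoint theorem of
\citet{tar55}.  Part~(a) of our lemma is the counterpart, for nested
expressions, of Lemma~F of \citet{lif13}.  Part~(b), in the case that we use,
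is the persistence property familiar from the logic of here-and-there
\citep{lif01}.

Sections~\ref{sec:programs} and~\ref{sec:tight} contain the definitions.  The
theorem is stated in Section~\ref{sec:thm}, and its counterpart for the
semantics of Ferraris in Section~\ref{sec:impl}.  All proofs are collected in
Section~\ref{sec:proofs}.

\section{Programs and Reducts}\label{sec:programs}

The definitions in this section and the next are those of \citet{erd03}, who
follow \citet{lif99d} in the treatment of nested expressions.  Where they
refer to occurrences of subformulas, we spell out the corresponding recursion.

A \emph{literal} is an atom~$A$ or its classical negation~$\neg A$.  A set of
literals is \emph{consistent} if it includes no pair $A$,~$\neg A$.  Literals
and the symbols $\top$,~$\bot$ are \emph{formulas}; if $F$ and $G$ are
formulas then so are $\no F$, the conjunction $(F,G)$ and the disjunction
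$(F;G)$.  A \emph{program} is a set, finite or infinite, of \emph{rules}
\begin{equation}\label{rule}
\Head \lar \Body
\end{equation}
in which $\Body$ is a formula and $\Head$ is either a literal or~$\bot$.  In
the latter case the rule is a \emph{constraint}.

A consistent set $X$ of literals \emph{satisfies} a literal if it contains
that literal.  It satisfies~$\top$ and does not satisfy~$\bot$.  It satisfies
$\no F$ if it does not satisfy~$F$, a conjunction if it satisfies both
components, and a disjunction if it satisfies at least one.  Satisfaction is
denoted by~$\models$.  We call $X$ \emph{closed under} a program if it
contains the head of every rule whose body it satisfies.  In particular, a
closed set satisfies the body of no constraint.

The \emph{reduct} $F^X$ of a formula $F$ is $F$ itself if $F$ is a literal,
$\top$ or~$\bot$, and
\[
(F,G)^X=(F^X,G^X),\qquad (F;G)^X=(F^X;G^X),\qquad
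(\no F)^X=\begin{cases}\bot&\text{if }X\models F,\\
                       \top&\text{otherwise.}\end{cases}
\]
The reduct $\Pi^X$ of a program $\Pi$ consists of the rules
$\Head\lar\Body^X$ for all rules~(\ref{rule}) of~$\Pi$.  The set $X$ is an
\emph{answer set} for~$\Pi$ if $X$ is closed under $\Pi^X$ and none of its
proper subsets is.

For instance, the reduct of~(\ref{ex}) relative to $\{q,r\}$ has the rules
\[
p\lar\bot,\qquad q\lar(p;r),\qquad r\lar(q,\top).
\]
The empty set is closed under them, so that $\{q,r\}$ is not an answer set.

\section{Supported Sets and Tightness}\label{sec:tight}

Let $\Pi$ be a program and $X$ a consistent set of literals.  We call $X$
\emph{supported by}~$\Pi$ if each of its elements is the head of a rule
of~$\Pi$ whose body is satisfied by~$X$.  Define
\[
T_\Pi(X)=\{\Head :\ \Head\lar\Body \text{ is a rule of $\Pi$ and }
X\models\Body\}.
\]
(This set may be inconsistent, and it may contain~$\bot$.)  Closure says that
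$T_\Pi(X)\subseteq X$, and supportedness is the opposite inclusion.  Thus
\begin{equation}\label{fix}
\text{$X$ is closed under and supported by $\Pi$}
\quad\text{iff}\quad T_\Pi(X)=X.
\end{equation}

The set $\poslit(F)$ collects the literals of~$F$ that lie outside the scope
of negation as failure:
\[
\begin{array}{l}
\poslit(L)=\{L\}\quad\text{for a literal $L$},\\[2pt]
\poslit(\top)=\poslit(\bot)=\poslit(\no F)=\emptyset,\\[2pt]
\poslit(F,G)=\poslit(F;G)=\poslit(F)\cup\poslit(G).
\end{array}
\]
Whenever $X$ satisfies the body of a rule~(\ref{rule}) of~$\Pi$, the elements
of $X\cap\poslit(\Body)$ are called \emph{parents} of $\Head$ relative to
$\Pi$ and~$X$.\footnote{\citet{erd03} speak of the parents of $\Head$ only
when $\Head\in X$.  This makes no difference for tightness, which refers to
elements of~$X$ only.}  The program is \emph{tight on}~$X$ unless there
exists an infinite sequence of elements of~$X$ in which every term is followed
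by one of its parents.

For instance, relative to~(\ref{ex}) and $\{p,q\}$, the only parent of $q$
is~$p$, and $p$ has none.  Relative to~(\ref{ex}) and $\{q,r\}$, the sequence
$q,r,q,r,\dots$ violates tightness.

\section{The Erdem--Lifschitz Theorem}\label{sec:thm}

The following statement combines Theorem~1 of \citet{erd03} with their
Proposition~1, according to which one direction does not require tightness.

\begin{thm}\label{main}
Let $\Pi$ be a program and $X$ a consistent set of literals.  If $X$ is an
answer set for~$\Pi$ then $X$ is closed under $\Pi$ and supported by~$\Pi$.
If $\Pi$ is tight on~$X$ then the converse holds as well.
\end{thm}

When $\Pi$ is finite and has no classical negation, the bodies of its rules
can be read as formulas of propositional logic.  Its \emph{completion}
\citep{cla78,llo84} consists then of one equivalence for every $A$ that is an
atom or~$\bot$: the left-hand side is~$A$, and the right-hand side is the
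disjunction of the bodies of all rules with the head~$A$.  A set $X$ of atoms
satisfies the left-hand side iff $A\in X$, and the right-hand side iff
$A\in T_\Pi(X)$.  So the completion expresses the equation in~(\ref{fix}), and
we obtain:

\begin{cor}
If a finite program without classical negation is tight on a set $X$ of atoms,
then $X$ is an answer set for the program iff $X$ is a model of its
completion.
\end{cor}

\section{Implications in the Bodies of Rules}\label{sec:impl}

To compare our proof with that of \citet{fan23}, we show that it works in
their setting too.  Formulas are now built from atoms and~$\bot$ using
$\wedge$, $\vee$ and~$\to$, and $X$ is a set of atoms.  The reduct $F^X$ in
the sense of \citet{fer05} is $\bot$ if $X\not\models F$.  Otherwise it is $F$
if $F$ is an atom, and $G^X\odot H^X$ if $F$ is $G\odot H$ for a binary
connective~$\odot$.  We call $X$ a \emph{stable model} of a set $\Gamma$ of
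formulas if it is a minimal model of $\Gamma^X=\{F^X: F\in\Gamma\}$.

By $\spos(F)$ we denote the set of atoms that have an occurrence in~$F$
outside the antecedents of all implications.  For a set of implications
$\Body\to\Head$, supportedness and tightness are defined as in
Section~\ref{sec:tight}, with $\spos$ in the role of $\poslit$.

\begin{prop}\label{ferraris}
Let $\Gamma$ be a set of implications, each with an atom or $\bot$ as its
consequent, and let $\Gamma$ be tight on a set $X$ of atoms.  Then $X$ is a
stable model of~$\Gamma$ iff $X$ is a model of~$\Gamma$ supported by~$\Gamma$.
\end{prop}

Theorem~1 of \citet{fan23} follows, because its hypothesis (the graph of
strictly positive dependencies has no infinite paths) implies tightness on
every set of atoms.  Their proof relies on the lemma of Lifschitz and Yang, on
a second lemma proved by structural induction, and on a theorem about
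pointwise stable models.  Ours adds the case of implication to the one
induction needed for Theorem~\ref{main}.

\section{Proofs}\label{sec:proofs}

\begin{lem}\label{lem}
For any formula $F$ and any consistent sets $X$, $Y$ of literals,
\begin{itemize}
\item[\rm(a)] if $X\models F$ and $Y\not\models F^X$ then $\poslit(F)$ contains
a literal from $X\setminus Y$;
\item[\rm(b)] if $X\not\models F$ and $Y\models F^X$ then $\poslit(F)$ contains
a literal from $Y\setminus X$.
\end{itemize}
\end{lem}

\begin{proof}
Think of $X\models F$ and $Y\models F^X$ as two tests applied to~$F$.  In each
part, $F$ passes one test and fails the other.  We use induction on~$F$.  If
$F$ is a literal then it is itself the literal required.  It cannot be $\top$,
$\bot$ or $\no G$, because on these formulas the tests agree.  If $F$ is a
conjunction then both components pass the test that $F$ passes, and one of
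them fails the other test.  If $F$ is a disjunction then both components fail
the test that $F$ fails, and one of them passes the other test.  In either
case, apply the induction hypothesis to that component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (Section~\ref{sec:thm})]
Write $T$ for $T_\Pi(X)$.  By~(\ref{fix}), ``closed and supported'' means that
$T=X$.  Each part of the lemma yields an observation about~$T$.

\begin{itemize}
\item[(A)] \emph{If a consistent set $Y$ of literals is closed under $\Pi^X$
then every element of $T\setminus Y$ has a parent in $X\setminus Y$.}

Indeed, such an element is the head of a rule~(\ref{rule}) of $\Pi$ with
$X\models\Body$.  Since it is not in~$Y$, we have $Y\not\models\Body^X$, and
part~(a) provides the parent.

\item[(B)] \emph{If $T\subseteq X$ then $T$ is closed under $\Pi^X$.}

Indeed, $T$ is then a consistent set of literals and $T\setminus X$ is empty.
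So for any rule~(\ref{rule}) of $\Pi$ with $T\models\Body^X$, part~(b) shows
that $X\models\Body$, whence $\Head\in T$.
\end{itemize}

Assume that $X$ is an answer set.  From (A) with $Y=X$ we get $T\subseteq X$.
By (B) and the minimality of~$X$, it follows that $T=X$.

Assume that $T=X$ and that $\Pi$ is tight on~$X$.  By~(B), $X$ is closed
under~$\Pi^X$.  If a proper subset $Y$ of~$X$ were closed under~$\Pi^X$ too
then, by~(A), every element of the non-empty set $X\setminus Y$ would have a
parent in that set.  This would give an infinite sequence of parents, contrary
to tightness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ferraris} (Section~\ref{sec:impl})]
Lemma~\ref{lem} holds for the formulas and reducts of Section~\ref{sec:impl},
with $X$, $Y$ sets of atoms and with $\spos$ in place of $\poslit$.  Part~(b)
is vacuous, since $F^X=\bot$ when $X\not\models F$.  In part~(a) we have
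$X\models F$, so that atoms, $\bot$, conjunctions and disjunctions are treated
as before.  If $F$ is $G\to H$ then $Y\models G^X$ and $Y\not\models H^X$.
The former implies $X\models G$, and consequently $X\models H$.  Thus the
induction hypothesis applies to~$H$, and $\spos(H)=\spos(F)$.

If $X$ is not a model of~$\Gamma$ then $\bot\in\Gamma^X$, and both sides of
the equivalence to be proved are false.  If $X$ is a model then the reduct of
each member $\Body\to\Head$ of~$\Gamma$ is equivalent to $\Body^X\to\Head$:
the two formulas coincide if $X\models\Body$, and both have the
antecedent~$\bot$ otherwise.  The proof of Theorem~\ref{main} can now be
repeated, with ``a model of~$\Gamma^X$'' in place of ``closed under~$\Pi^X$.''
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Erdem--Lifschitz theorem can be proved by one induction on formulas and
one descent along the parent relation.  Lemma~\ref{lem} does the work of the
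three inductions in the original proof (Lemmas~1, 3(i) and~4 there).  It
compares a formula with its reduct directly, so that there is no need to show
that the reduct is tight or that it supports~$X$.  Nor is a separate argument
needed to transfer closure: that is the case $Y=X$ of~(A) and the case $T=X$
of~(B).

The principle behind the descent cannot be dispensed with, because it is an
instance of the theorem.  Let $R$ be a relation on a non-empty set $X$ such
that every $a\in X$ has some $b\in X$ with~$aRb$.  Treat the elements of $X$
as atoms, and consider the program
\[
a\lar b\qquad(aRb).
\]
The set $X$ is closed under this program and supported by it.  But it is not
an answer set, since the program is its own reduct and the empty set is closed
under it.  By Theorem~\ref{main}, the program is not tight on~$X$; that is,
there is an infinite sequence $a_1Ra_2Ra_3\cdots$.  This is the principle of
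dependent choice, and it is the only form of choice used in our proof.  So, if
arbitrary sets are allowed as sets of atoms, the theorem is equivalent to that
principle over Zermelo--Fraenkel set theory.

\end{document}
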